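# How Many Samples Does a Winning Ticket Need? Optimal Sample Complexity for Pruned ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Wang, Liu, Chen and Xiong explained the advantage of winning tickets by bounding the number of samples needed to train a pruned one-hidden-layer ReLU network. For $K$ neurons of equal fan-in and $s$ remaining weights, their bound is of order $K^5s\log(1/\varepsilon)$ at accuracy $\varepsilon$, and it applies within distance $K^{-2}$ of the true weights. We prove that $\mathcal O(s+K\log K)$ samples suffice for every accurate mask when the network is well conditioned. One sample set serves all iterations, so the bound does not depend on $\varepsilon$. Gradient descent converges from a ball whose radius does not depend on $K$, and momentum gives the accelerated rate from distance $K^{-1/2}$. Fewer than $s$ samples cannot identify the weights, and our error under noise is minimax optimal. We also show that a mask can replace tensor decomposition in the initialization. As a result, randomly pruned networks, including those of width proportional to the input dimension, are learned in polynomial time from $\Theta(s)$ samples with no starting point given.

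## 1 Introduction

The lottery ticket hypothesis [2] says that a dense network contains a sparse sub-network that can be trained at least as well as the whole. A statistical explanation is that the sub-network has fewer unknowns. Zhang et al. [1] made this precise in the oracle-learner model. Their main theorem shows that accelerated gradient descent (AGD) recovers a pruned network from a number of samples governed by the fan-in after pruning, rather than by the input dimension $d$.

Their bound exceeds the number of unknowns by a factor of order $K^5$. Once $K^5>d$, it is larger than the number of weights in the *dense* network, however much is pruned. This paper removes that factor.

**Contributions.** Let $s$ be the number of remaining weights and $\delta$ the failure probability. In this summary, conditioning is treated as a constant.

1. **A benign region of constant radius.** With $\mathcal O(s+K\log(K/\delta))$ samples, the Jacobian of the network is stable, uniformly over a ball whose radius is independent of $K$ and $d$ (Theorem 1).

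2. **Optimal sample complexity for every accurate mask.** The algorithm of [1], run with the same step size and no sample splitting, converges linearly at that sample size (Theorem 2). The neurons need not be linearly independent, and $K>d$ is allowed.

3. **Matching lower bounds.** The sample size is optimal up to a constant when the average fan-in is at least $\log(K/\delta)$. So is the error under noise (Proposition 1).

4. **Initialization from the mask.** Under either of two conditions on the mask and weights, a polynomial-time method supplies the starting point (Theorem 3). For random masks, the whole procedure uses $\mathcal O(s)$ samples (Corollary 1).

For equal fan-in, the local guarantees compare as follows. The parameter $q$ controls the failure probability in [1].

| | Theorem 2 of [1] | Theorem 2 here |
|---|---|---|
| Samples | $K^5s\log q\,\log(1/\varepsilon)$ | $s+K\log(K/\delta)$ |
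| Radius, no momentum | $K^{-2}$ | constant |
| Radius, with momentum | $K^{-2}$ | $K^{-1/2}$ |
| Fresh samples at each step | yes | no |

**Notations.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm. The matrix $W$ has columns $w_j$, and $W_{-j}$ is $W$ without column $j$. The letters $c,C$ denote positive absolute constants that may change from line to line. The constant $C_\kappa$ depends only on $\kappa$.

### 1.1 Related Work

**Recovery of dense networks.** The scheme of tensor initialization followed by local descent is due to Zhong et al. [3]. For a single ReLU, Soltanolkotabi [4] obtained the optimal sample size. For $K$ ReLUs, Zhang, Yu, Wang and Gu [5] avoid resampling, with a bound containing $K^9d$ and a radius of order $K^{-2}$. Jagatap and Hegde [6] analyze alternating minimization with $\mathcal O(dK^2\log K)$ samples. For an all-ones mask, Theorem 2 gives $\mathcal O(Kd)$.

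**Recovery of pruned networks.** Apart from [1], the closest work is by Oymak [7]. For constrained networks, he proves restricted positivity of the Hessian, and contraction of one gradient step, from a sample size proportional to the number of degrees of freedom. His activations must have a Lipschitz derivative, which excludes ReLU. His general constants contain the $K$-th power of the condition number, and his convergence theorem from the larger of his two neighborhoods spends a further factor $K\log^2d$ on fresh batches. Unknown supports are studied in [8, 9], which is a different problem from ours.

**Learning without conditioning.** Recent algorithms learn positive combinations of ReLUs to small prediction error in polynomial time, with no separation assumption [10, 11]. Our assumptions are stronger. In return, we recover the weights from a number of samples linear in the number of unknowns.

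**Techniques.** Convergence proofs through Jacobian perturbation appear in [12]. Wang, Lin and Abernethy [13] analyze momentum as a perturbed linear recursion. Our lower bound on the Jacobian is in the spirit of the small-ball method, which [7] also uses. Hermite moments are a standard tool for this model [3, 14]. Sedghi and Anandkumar [15] recover sparse neurons from the span of a moment matrix. Identification by a known zero pattern is classical in factor analysis [16].

## 2 Problem Formulation

We use the model of [1]. The inputs $x_1,\dots,x_N$ are independent $\mathcal N(0,I_d)$ vectors, and the oracle produces
$$y_n=\frac1K\sum_{j=1}^K\phi(w_j^*\cdot x_n)+\xi_n,\qquad \phi(t)=\max(t,0),\qquad K\ge2 .$$
The learner's mask $M$ connects neuron $j$ to a set $S_j\subseteq[d]$ of $r_j$ inputs. Let $P_j$ be the coordinate projection onto $S_j$, and let $\mathcal W=\{W:M\odot W=W\}$. The mask is *accurate*, so $W^*\in\mathcal W$ after relabeling the neurons. The learner minimizes
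$$\hat f(W)=\frac1{2N}\sum_{n=1}^N\Big(\frac1K\sum_j\phi(w_j\cdot x_n)-y_n\Big)^2,\qquad W\in\mathcal W .$$
Gradients are taken within $\mathcal W$, with $\phi'(t)=\mathbf 1\{t>0\}$. For $\delta\in(0,1/2]$, put
$$s=\sum_jr_j,\qquad \ell=\log(K/\delta),\qquad \bar s=s+K\ell .$$

**Noise.** We allow $\xi_n=\xi_n'+\xi_n''$. Given the inputs, the $\xi_n'$ are independent and satisfy $\mathbb Ee^{t\xi_n'}\le e^{t^2\sigma^2/2}$. The $\xi_n''$ are arbitrary, with $N^{-1}\sum_n(\xi_n'')^2\le\nu^2$.

**Conditioning.** By homogeneity, we assume $|w_j^*|\ge1$ for all $j$. Let $u_j=w_j^*/|w_j^*|$ and $U=[u_1,\dots,u_K]$. The linearization of the unnormalized network in direction $V$ is
$$L_V(x)=\sum_j\mathbf 1\{u_j\cdot x>0\}\,v_j\cdot x .$$
Let $\theta,\alpha\in(0,1]$ be any numbers such that
$$1-(u_j\cdot u_k)^2\ge\theta^2\quad(j\ne k),\qquad \mathbb E|L_V(x)|\ge\alpha\|V\|_F\quad(V\in\mathcal W).$$
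The following lemma shows that these are mild requirements.

**Lemma 1 (Conditioning).** *For every mask, the following hold.*

*(a) If no two $u_j$ are parallel or antiparallel, then some $\theta,\alpha>0$ are admissible.*

*(b) If $W^*$ has rank $K$ and condition number at most $\kappa$, one can take $\theta=1/\kappa$ and $\alpha=c\kappa^{-4}/\log^2(2\kappa)$.*

*(c) If $\|U\|^2\max_{j\ne k}|u_j\cdot u_k|\le1/32$, one can take $\theta=1/2$ and $\alpha=c/\log^2(2\|U\|)$. Here $K$ may exceed $d$.*

## 3 Algorithm and Theoretical Results

Sections 3.1 and 3.2 give the local theory, and Section 3.3 treats initialization. All proofs are in the appendices.

### 3.1 Local Geometric Structure

Define $F:\mathcal W\to\mathbb R^N$ and the linear maps $J(W):\mathcal W\to\mathbb R^N$ by
$$F(W)_n=\frac1{\sqrt N}\sum_j\phi(w_j\cdot x_n),\qquad (J(W)V)_n=\frac1{\sqrt N}\sum_j\mathbf 1\{w_j\cdot x_n>0\}\,v_j\cdot x_n .$$
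Write $J_*=J(W^*)$. For a small absolute constant $c$, set
$$\rho=c\min\Big\{\alpha\sqrt\theta,\ \frac{\alpha^2}{\log(2/\alpha)}\Big\},\qquad \mathcal B=\{W\in\mathcal W:\|W-W^*\|_F\le\rho\}.$$

**Theorem 1 (Local geometry).** *If $N\ge C\alpha^{-2}\bar s$, then with probability at least $1-3\delta/4$, simultaneously for all $W\in\mathcal B$,*
$$\sigma_{\min}(J_*)\ge\frac\alpha2,\qquad \|J(W)\|\le2\sqrt K,\qquad \|J(W)-J_*\|\le\frac\alpha{400}.\tag{1}$$

**Remark 1.1 (Hessian).** Away from the kinks, $\nabla^2\hat f=K^{-2}J(W)^TJ(W)$. Hence
$$\frac{\alpha^2}{5K^2}I\preceq\nabla^2\hat f(W)\preceq\frac4KI\qquad\text{on }\mathcal B .$$
Theorem 1 of [1] gives these orders in $K$ on a ball of radius $K^{-2}$, from order $K^3s\log q$ samples for equal fan-in.

**Remark 1.2 (Radius).** The radius cannot grow with $K$ in general. Exchanging two unit-norm neurons with the same support gives another oracle within distance $2\sqrt2$.

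### 3.2 Convergence Analysis with Accelerated Gradient Descent

**Algorithm 1 (AGD).** Given $W^{(0)}\in\mathcal W$, set $W^{(-1)}=W^{(0)}$ and $\eta=K/14$. Using all $N$ samples at every step, iterate
$$W^{(t+1)}=W^{(t)}-\eta\,M\odot\nabla\hat f(W^{(t)})+\beta\,(W^{(t)}-W^{(t-1)}).$$

The noise enters through the quantity
$$\mathcal E=K\Big(\frac\sigma{\alpha^2}\sqrt{\frac{\bar s}N}+\frac\nu\alpha\Big).$$

**Theorem 2 (Convergence).** *Suppose that*
$$N\ge C\alpha^{-2}\big(s+K\log(K/\delta)\big)$$
*and $\mathcal E\le c\rho$. With probability at least $1-\delta$, the following hold for all $t\ge0$ and all starting points, including those that depend on the data.*

*(a) If $\beta=0$ and $\|W^{(0)}-W^*\|_F\le\rho$, then*
$$\|W^{(t)}-W^*\|_F\le\Big(1-\frac{\alpha^2}{56K}\Big)^{t/2}\|W^{(0)}-W^*\|_F+C\mathcal E .$$

*(b) If $\beta=1-\alpha/(2\sqrt{14K})$ and $\|W^{(0)}-W^*\|_F\le c\alpha\rho/\sqrt K$, then*
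$$\|W^{(t)}-W^*\|_F\le\frac{C\sqrt K}\alpha\Big(1-\frac\alpha{30\sqrt K}\Big)^{t}\|W^{(0)}-W^*\|_F+C\mathcal E .$$

**Proposition 1 (Lower bounds).** *Fix any mask.*

*(a) If $N<s$ and there is no noise, then almost surely a nontrivial segment of $\mathcal W$ through $W^*$ fits all the data exactly.*

*(b) Let the noise be i.i.d. with density $\sigma^{-1}\cos^2(\pi\xi/2\sigma)$ on $[-\sigma,\sigma]$. For every ball of radius $\rho'$ in $\mathcal W$ and every estimator $\widehat W$, some $W^*$ in the ball satisfies*
$$\mathbb E\|\widehat W-W^*\|_F^2\ge c\min\{K^2\sigma^2s/N,\ \rho'^2\}.$$

**Remark 2.1 (Sample size).** Theorem 2 of [1] asks for order $K^6\tilde r\log q\log(1/\varepsilon)$ samples, where
$$\tilde r=\frac1{8K^4}\Big(\sum_{j,k}(1+\delta_{j,k})\sqrt{r_j+r_k}\Big)^2\ge\max\Big\{\frac s{8K^2},\frac{r_{\min}}4\Big\}$$
and $\delta_{j,k}\in\{0,1\}$ records overlap of supports. Its failure bound is below $\delta$ only if $r_{\min}\log q\ge\ell$. With conditioning held constant, we therefore save a factor of order at least $K^4\log(1/\varepsilon)$ for every mask, and $K^5\log(1/\varepsilon)$ for equal fan-in.

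**Remark 2.2 (Rates).** The contraction rates have the same orders as in [1]. The prefactor in (b) is harmless, since its product with the initial error is $\mathcal O(\rho)$. Without noise, $\mathcal O(\alpha^{-2}K\log(K/\alpha))$ steps of (a) lead from any point of $\mathcal B$ to the region required in (b).

**Remark 2.3 (Noise).** The noise term in [1] is displayed as $\mathcal O(\sum_j\sqrt{r_j\log q/N})|\xi|$. By Proposition 1(b), for fixed $q$ its constant must depend on $K$. The correct order in this normalization is $K\sigma\sqrt{s/N}$. The term in $\nu$ cannot vanish as $N$ grows, because arbitrary noise can imitate a nearby oracle.

**Remark 2.4 (Inaccurate masks).** If the mask deletes some true weights, one can apply Theorem 2 to $M\odot W^*$ and place the resulting change of the labels in $\xi''$.

### 3.3 Initialization from the Mask

Define
$$\gamma=\max_j\|P_jW^*_{-j}\|,\qquad \zeta=\min_j\sigma_{K-1}\big((I-P_j)W^*_{-j}\big).$$
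A small $\gamma$ means that the other neurons are weak on the inputs that neuron $j$ keeps. A positive $\zeta$ means that they remain linearly independent on the inputs that neuron $j$ loses. Either property singles out neuron $j$ from second moments alone.

**Theorem 3 (Initialization).** *Let the $K$ singular values of $W^*$ lie in $[1,\kappa]$, with $\kappa$ known. Let the noise be i.i.d. and independent of the inputs, with $\nu=0$ and $\sigma\le K^{-3/2}$. There are $\varepsilon_1,\gamma_0\in(0,1)$, depending only on $\kappa$, with the following property. In each case below, a polynomial-time algorithm returns, with probability at least $1-\delta$, a starting point admissible in Theorem 2(b).*

*(a) The mask is any accurate mask, $N\ge C_\kappa\bar s$, and we are given unit vectors $\hat u_j$, supported on $S_j$ and independent of the sample, with $\min_\pm|\hat u_j\pm u_j|\le\varepsilon_1$.*

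*(b) $\gamma\le\gamma_0$ and $N\ge C_\kappa K(r_{\max}+\ell)$.*

*(c) $\zeta\ge\zeta_0$ for a known $\zeta_0\in(0,1]$, and $N\ge C_\kappa\zeta_0^{-4}K(d+\ell)$.*

**Remark 3.1 (Comparison).** Case (a) needs only constant accuracy for each direction, with no information on signs or norms. Cases (b) and (c) need no starting point. The tensor initialization of [1] uses order $K^5r_{\max}\log q$ samples.

**Corollary 1 (Random tickets).** *Let the entries of $M$ be i.i.d. Bernoulli$(p)$. Let $W^*_{ij}=2M_{ij}g_{ij}/\sqrt{pd}$, where the $g_{ij}$ are independent and uniform on $[-\sqrt3,\sqrt3]$. Assume that there is no noise and that one of the following holds:*

*(i) $C\log^2d/d\le p\le1/2$ and $K\le cd/\log d$;*

*(ii) $p\in(0,1)$ is fixed and $K\le c(p)d$.*

*Then, with probability $1-\mathcal O(1/d)$, the mask and $\mathcal O(s)$ samples determine $W^*$ to every accuracy $\varepsilon$, in time $\mathrm{poly}(d)\log(2/\varepsilon)$. In (ii), the constants depend on $p$.*

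By Proposition 1(a), this sample size is optimal up to a constant.

### 3.4 The Sketch of Proofs and Technical Novelty

The main step is the third bound in (1). Moving neuron $j$ by $\tau$ changes its activation on about a $\tau$ fraction of the inputs. Adding these errors by the triangle inequality loses a power of $K$. However, two separated neurons change *together* on only about a $\tau^2$ fraction. We prove this uniformly, with no logarithmic loss, by dominating the discontinuous error with a convex function. Grouping neurons by displacement and fan-in then gives a bound in terms of $s$.

For momentum, we follow the residual and the velocity, rather than the weight error. In these variables the perturbation is smaller than the damping.

For initialization, a fixed-point iteration on fourth moments halves the error at each stage. Rounding its iterates to a lattice leaves only $e^{\mathcal O(s)}$ possibilities per stage. A mean estimator with exponentially small failure probability [17] then lets all stages share $\mathcal O(\bar s)$ samples.

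### 3.5 Limitations

As in [1], there is one hidden layer with equal output weights, the inputs are Gaussian, and the mask is given. Theorems 1 and 2 cover every accurate mask, but we obtain a starting point from scratch only in cases (b) and (c) of Theorem 3. These exclude the dense mask. We have not optimized the dependence on conditioning. The initialization uses eigendecompositions and explicit convex programs, which we count as polynomial-time operations. We report no experiments.

## 4 Conclusions

For a well-conditioned one-hidden-layer ReLU ticket with at least logarithmic average fan-in, local training needs a constant number of samples per remaining weight. For random tickets, the same is true of the entire learning problem. In this model, keeping a fraction $p$ of the weights thus brings the sample size to order $pKd$, while the dense network needs at least $Kd$.

## Appendix A. Proof of Lemma 1

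We use the textbook forms of net bounds, the inequalities of Bernstein, Dudley and Davis–Kahan, and Gaussian concentration [18]. We also use Gaussian hypercontractivity: a polynomial $P$ of degree at most four satisfies $\|P\|_p\le(p-1)^2\|P\|_2$ for $p\ge2$.

**Part (a).** The gradient of $L_V$ jumps by $v_j$ across a generic point of the hyperplane $u_j^\perp$. So $L_V=0$ almost everywhere implies $V=0$. Compactness of the unit sphere gives $\alpha>0$.

**Hermite expansion.** Write $|t|=\sum_{m\text{ even}}c_mh_m(t)$ in orthonormal Hermite polynomials. Then $\sum_mmc_m^2=1$ and $c_4\ne0$. Identify the $m$-th Gaussian chaos isometrically with symmetric tensors, so that $h_m(u\cdot x)$ corresponds to $u^{\otimes m}$ for unit $u$. The $m$-th component of $|w\cdot x|$ is then $c_mw^{\otimes m}/|w|^{m-1}$.

Let $E_V(x)=\sum_j\mathrm{sign}(u_j\cdot x)\,v_j\cdot x$, so that $2L_V=E_V+(\sum_jv_j)\cdot x$. Differentiating in $L^2$ shows that the $m$-th component of $E_V$, for $m\ge2$, is $c_mT_m$, where
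$$T_m=\sum_jm\,\mathrm{Sym}\big(\tilde v_j\otimes u_j^{\otimes(m-1)}\big),\qquad \tilde v_j=v_j-\Big(1-\frac1m\Big)(u_j\cdot v_j)u_j .$$
Note that $|v_j|/m\le|\tilde v_j|\le|v_j|$. With $G=U^TU$, the inner product of summands $j$ and $k$ is
$$m(\tilde v_j\cdot\tilde v_k)G_{jk}^{m-1}+m(m-1)(\tilde v_j\cdot u_k)(\tilde v_k\cdot u_j)G_{jk}^{m-2}.\tag{2}$$
Its absolute value is at most $m^2|v_j||v_k||G_{jk}|^{m-2}$.

We claim that, for any matrix $U$ with $\theta$-separated unit columns and any $V$,
$$\mathrm{Var}(E_V)\le C\|U\|^2\theta^{-2}\|V\|_F^2.\tag{3}$$
In degree two, $\|T_2\|_F\le2\|U\|\|V\|_F$. In degrees $m\ge4$, the terms $j=k$ contribute at most $\|V\|_F^2$ in total. For $j\ne k$,
$$\sum_{m\ge4}c_m^2m^2|G_{jk}|^{m-2}\le G_{jk}^2\sup_{m\ge4}m(1-\theta^2)^{(m-4)/2}\le5\theta^{-2}G_{jk}^2 .$$
Since $\sum_kG_{jk}^2\le\|U\|^2$, the Schur test proves (3).

**From degree four to $L^1$.** Suppose that $\|T_4\|_F\ge\lambda\|V\|_F$ for all $V$. Take $\|V\|_F=1$, and let $P$ be the projection of $L=L_V$ onto degrees at most four. Then $\|P\|_2\ge c\lambda$. By (3),
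$$D:=\|L\|_2/\|P\|_2\le1+C\|U\|/(\theta\lambda).$$
Hölder's inequality, interpolation and hypercontractivity give
$$\|P\|_2^2=\mathbb E[LP]\le\|L\|_1^{1-2/p}\|L\|_2^{2/p}\,p^2\|P\|_2 .$$
With $p=4+\log D$, this yields $\|L\|_1\ge c\|P\|_2/p^2$. So we may take
$$\alpha=c\lambda\big/\log^2\!\big(2+\|U\|/(\theta\lambda)\big).\tag{4}$$

**Part (b).** The singular values of $U$ lie in $[1/\kappa,\kappa]$, so $\theta=1/\kappa$ is admissible. Let $A=U(U^TU)^{-1}$. Then $A^TU=I$ and $\|A\|\le\kappa$. Contracting three times with $a_j$ gives
$$z_j:=T_4(a_j,a_j,a_j,\cdot)=\tilde v_j+3(a_j\cdot\tilde v_j)u_j .$$
Hence $\tilde v_j=z_j-\frac34(a_j\cdot z_j)u_j$, and $|v_j|\le8\kappa|z_j|$. The Gram matrix of the tensors $a_j^{\otimes3}$ is the entrywise cube of $A^TA$, which has norm at most $\kappa^6$. Thus $\sum_j|z_j|^2\le\kappa^6\|T_4\|_F^2$. Apply (4) with $\lambda=\kappa^{-4}/8$.

**Part (c).** Let $\chi=\max_{j\ne k}|G_{jk}|\le1/32$, and take $m=4$ in (2). Each diagonal term equals $4|v_j|^2-3(u_j\cdot v_j)^2\ge|v_j|^2$. The off-diagonal terms sum in absolute value to at most
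$$4\chi\|U\|^2\|V\|_F^2+12\chi^2\|U^T\tilde V\|_F^2\le16\chi\|U\|^2\|V\|_F^2\le\tfrac12\|V\|_F^2 .$$
Apply (4) with $\lambda=1/\sqrt2$. ∎

## Appendix B. Proof of Theorem 1

Put $\bar r_j=r_j+\ell$, so that $\sum_j\bar r_j=\bar s\le N$. Each of the three bounds in (1) will fail with probability at most $\delta/4$.

### B.1 The largest singular value

Let $X_j$ be the matrix with rows $P_jx_n$. The standard bound for Gaussian matrices and a union bound give $\|X_j\|\le2\sqrt N$ for all $j$. Then, for every $W$,
$$|J(W)V|\le2\sum_j|v_j|\le2\sqrt K\|V\|_F .$$

### B.2 The smallest singular value

Let $Z$ be the supremum of $\big|N^{-1}\sum_n|L_V(x_n)|-\mathbb E|L_V|\big|$ over $V\in\mathcal W$ with $\|V\|_F=1$. Let $\epsilon_n$ be independent random signs. Symmetrization and the contraction inequality [19, Theorem 4.12] give, for $p\ge2$,
$$\|Z\|_p\le\frac4N\Big\|\Big(\sum_j|\omega_j|^2\Big)^{1/2}\Big\|_p,\qquad \omega_j=\sum_n\epsilon_n\mathbf 1\{u_j\cdot x_n>0\}P_jx_n .$$
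Given the indicators for neuron $j$, the vector $\omega_j$ is centered Gaussian on $\mathbb R^{S_j}$ with covariance at most $NI$. Hence $\||\omega_j|^2\|_{p/2}\le CN(r_j+p)$. The triangle inequality in $L^{p/2}$ gives $\|Z\|_p\le C\sqrt{(s+Kp)/N}$.

Take $p=3\ell$. By Markov's inequality, $Z\le C\sqrt{\bar s/N}\le\alpha/2$ with the required probability. On this event, $|J_*V|\ge N^{-1}\sum_n|L_V(x_n)|\ge\alpha/2$ for all unit $V$.

### B.3 Simultaneous changes of activation

**Lemma 2.** *Fix $j,k\in[K]$, possibly equal, and $\tau\in(0,1]$. Put $t(x)=\max(|u_j\cdot x|,|u_k\cdot x|)/\tau$. Let $\pi_{jk}=\tau$ if $j=k$, and $\pi_{jk}=\tau^2/\theta$ otherwise. With probability at least $1-e^{-z}$, every unit vector $v$ supported on $S_j\cup S_k$ satisfies*
$$\sum_n(v\cdot x_n)^2\,\mathbf 1\{|v\cdot x_n|\ge t(x_n)\}\le C(N\pi_{jk}+r_j+r_k+z).$$

*Proof.* The left side is at most $\sum_n(2|v\cdot x_n|-t(x_n))_+^2$, which is convex in $v$. Let $\mathcal N$ be a $1/2$-net of the unit sphere of $\mathbb R^{S_j\cup S_k}$, with at most $5^{r_j+r_k}$ points. The unit ball lies in the convex hull of $2\mathcal N$. So the supremum is at most
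$$16\max_{v\in\mathcal N}\sum_nY_v(x_n),\qquad Y_v(x)=(v\cdot x)^2\,\mathbf 1\{t(x)\le4|v\cdot x|\}.$$

Fix $v$. The variable $Y_v$ depends only on the projection of $x$ onto $H=\mathrm{span}(u_j,u_k,v)$, a space of dimension at most three. Therefore
$$\mathbb Ee^{Y_v/4}\le1+\int_He^{-|y|^2/4}\,\mathbf 1\{t(y)\le4|y|\}\,dy .$$
For an integer $i\ge1$, the set $\{y\in H:|y|\le i,\ t(y)\le4i\}$ has volume at most $Ci^3\pi_{jk}$. Indeed, for $j=k$ it lies in a slab of width $8\tau i$. For $j\ne k$, its projection onto $\mathrm{span}(u_j,u_k)$ lies in a parallelogram of area at most $64\tau^2i^2/\theta$.

Summing over the shells $i-1\le|y|\le i$ gives $\mathbb Ee^{Y_v/4}\le1+C\pi_{jk}$. Chernoff's bound and a union bound over $\mathcal N$ finish the proof. ∎

### B.4 Stability of the Jacobian

We show that, for any fixed $\rho\le1/2$,
$$\sup_{W\in\mathcal B}\|J(W)-J_*\|\le C\Big(\sqrt{\frac{\bar s}N}+\frac\rho{\sqrt\theta}+\sqrt{\rho\log\frac1\rho}\Big).\tag{5}$$
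Our choices of $N$ and $\rho$ make the right side at most $\alpha/400$.

Apply Lemma 2 with $z=C\ell$ to all pairs $j,k$ and all $\tau=2^{-m}\in[\rho/\sqrt K,2\rho)$. There are at most $2K^3$ such events. Assume that they all hold.

**Reduction.** Fix $W\in\mathcal B$. Let $\tau_j$ be the smallest power of two that is at least $\max(|w_j-w_j^*|,\rho/\sqrt K)$. Then $\tau_j<2\rho$ and $\sum_j\tau_j^2\le8\rho^2$. For a unit vector $a$ supported on $S_j$, define $A_j(a)\in\mathbb R^N$ by
$$A_j(a)_n=N^{-1/2}\,|a\cdot x_n|\,\mathbf 1\{|u_j\cdot x_n|\le\tau_j|a\cdot x_n|\}.$$
Let $b_j$ be the unit vector along $w_j-w_j^*$, chosen arbitrarily in $\mathbb R^{S_j}$ if this difference is zero. If neuron $j$ changes activation at $x$, then
$$|u_j\cdot x|\le|w_j^*\cdot x|\le|(w_j-w_j^*)\cdot x|\le\tau_j|b_j\cdot x| .$$
Write $v_j=\lambda_ja_j$ with $\lambda_j\ge0$ and $|a_j|=1$. By considering the larger of $|a_j\cdot x_n|$ and $|b_j\cdot x_n|$, we get
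$$\big|((J(W)-J_*)V)_n\big|\le\sum_j\lambda_j\big(A_j(a_j)_n+A_j(b_j)_n\big).$$
So it suffices to bound $|\sum_j\lambda_jA_j|$, where $A_j=A_j(a_j)$ for arbitrary unit vectors $a_j\in\mathbb R^{S_j}$, and $\sum_j\lambda_j^2=1$.

**Pairs.** Suppose that $\tau_j=\tau_k=\tau$. If $(A_j)_n(A_k)_n\ne0$, the larger of $|a_j\cdot x_n|$ and $|a_k\cdot x_n|$ is at least $t(x_n)$. The product is at most $1/N$ times the square of that larger value. Lemma 2, applied to $a_j$ and to $a_k$, gives
$$\langle A_j,A_k\rangle\le C\Big(\frac{\tau^2}\theta+\tau\mathbf 1\{j=k\}+\frac{\bar r_j+\bar r_k}N\Big).\tag{6}$$

**Groups.** Partition the neurons into the sets
$$G_{m,i}=\big\{j:\ \tau_j=2^{-m},\ \ 4^{-i-1}<\max(\bar r_j/N,4^{-m})\le4^{-i}\big\},\qquad0\le i\le m .$$
For $G=G_{m,i}$, write $\lambda_G^2=\sum_{j\in G}\lambda_j^2$. By (6) and Cauchy–Schwarz,
$$\Big|\sum_{j\in G}\lambda_jA_j\Big|^2\le C\lambda_G^2\Big(|G|\Big(\frac{4^{-m}}\theta+4^{-i}\Big)+2^{-m}\Big)\le C\lambda_G^2\Big(\sum_{j\in G}\Big(\frac{\tau_j^2}\theta+\frac{\bar r_j}N\Big)+2^{-m}\Big).$$
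Sum the square roots over the groups and use Cauchy–Schwarz again. There are at most $m+1$ groups at level $m$, so
$$\Big|\sum_j\lambda_jA_j\Big|^2\le C\Big(\frac{\rho^2}\theta+\frac{\bar s}N+\sum_{m:\,2^{-m}<2\rho}(m+1)2^{-m}\Big).$$
The last sum is at most $C\rho\log(1/\rho)$. This proves (5) and Theorem 1. ∎

## Appendix C. Proof of Theorem 2

In this appendix we view elements of $\mathcal W$ as vectors, so $|\cdot|$ is their Frobenius norm. Put
$$\mu=\frac\alpha2,\qquad\varepsilon_0=\frac1{200},\qquad h^2=\frac\eta{K^2}=\frac1{14K},\qquad e'=\frac{K\xi'}{\sqrt N},\qquad e''=\frac{K\xi''}{\sqrt N}.$$
We work on the event of Theorem 1, where $\|J(W)-J_*\|\le\varepsilon_0\mu$ on $\mathcal B$.

### C.1 The noise

We claim that, with further failure probability at most $\delta/4$,
$$\Xi:=\sup_{W\in\mathcal W}|J(W)^Te'|\le CK\sigma\sqrt{\bar s/N}.$$
Condition on the inputs, and consider the vectors $(\mathbf 1\{w\cdot x_n>0\}\,v\cdot x_n)_{n\le N}$ with $w,v\in\mathbb R^{S_j}$ and $|v|\le1$. They have norm at most $2\sqrt N$.

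Take an $\epsilon$-net for $v$. For each net point, apply the covering bound for VC classes [18, Section 8.3] to halfspaces, with weights proportional to $(v\cdot x_n)^2$. This covers the set at radius $4\epsilon\sqrt N$ by $(C/\epsilon)^{Cr_j}$ points.

Dudley's tail inequality now bounds all inner products with $\xi'$ by $C\sigma\sqrt{N\bar r_j}$, except with probability $\delta/(4K)$. So block $j$ of $J(W)^Te'$ has norm at most $CK\sigma\sqrt{\bar r_j/N}$. Summing the squares proves the claim.

Set $\omega=\Xi/\mu+|e''|$. Then $\omega/\mu\le C\mathcal E$.

### C.2 The residual

Write
$$\Delta_t=W^{(t)}-W^*,\qquad J_t=J(W^{(t)}),\qquad p_t=F(W^{(t)})-F(W^*)-e'',\qquad a_t=|J_*\Delta_t|\ge\mu|\Delta_t| .$$
The gradient step is $-h^2g_t$, where $g_t=J_t^Tp_t-J_t^Te'$.

For any $W$ and $W'$, we have $F(W')-F(W)=\bar J(W'-W)$, where $\bar J$ is the average of $J$ along the segment. If both endpoints lie in $\mathcal B$, then $\|\bar J-J_*\|\le\varepsilon_0\mu$. In particular, for $W^{(t)}\in\mathcal B$,
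$$|p_t-J_*\Delta_t|\le\varepsilon_0a_t+|e''|,\qquad|J_t\Delta_t-J_*\Delta_t|\le\varepsilon_0a_t.\tag{7}$$

### C.3 Part (a)

If $W^{(t)}\in\mathcal B$, then (1) and (7) give
$$\langle g_t,\Delta_t\rangle\ge0.97a_t^2-1.01a_t\omega,\qquad h^2|g_t|^2\le\tfrac27(1.01a_t+\omega)^2\le0.6a_t^2+0.6\omega^2 .$$
Since $0.34a^2-2.02a\omega+3.4\omega^2\ge0$ for all real $a$, it follows that
$$|\Delta_{t+1}|^2\le|\Delta_t|^2-h^2(a_t^2-4\omega^2)\le(1-h^2\mu^2)|\Delta_t|^2+4h^2\omega^2 .$$
The hypothesis on $\mathcal E$ gives $2\omega/\mu\le\rho$, so the iterates stay in $\mathcal B$. Iterating, with $h^2\mu^2=\alpha^2/(56K)$, proves (a).

### C.4 Part (b)

Here $\beta=1-h\mu$ and $h\mu\le0.1$. Let $\Pi$ project onto the range of $J_*$, and put
$$q_t=\Pi p_t,\qquad z_t=(W^{(t)}-W^{(t-1)})/h .$$
For $W^{(t)}\in\mathcal B$, (7) bounds both $|q_t-J_*\Delta_t|$ and $|p_t-q_t|$ by $\varepsilon_0a_t+\omega$. Hence
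$$\mu|\Delta_t|\le2(|q_t|+\omega),\qquad|p_t|\le2(|q_t|+\omega).\tag{8}$$

**The unperturbed map.** Define $\mathcal T(q,z)=(q+hJ_*z',z')$, where $z'=\beta z-hJ_*^Tq$. In singular bases of $J_*$, this map splits into blocks
$$\mathcal T_i=\begin{pmatrix}1-b_i^2&\beta b_i\\-b_i&\beta\end{pmatrix},\qquad b_i=h\sigma_i(J_*)\in[h\mu,1].$$
Each block has determinant $\beta$. So the quadratic form
$$Q_i(q,z)=-\frac1{b_i}\det\big[(q,z)^T,\ \mathcal T_i(q,z)^T\big]=q^2+\beta z^2+\Big(\frac{1-\beta}{b_i}-b_i\Big)qz$$
satisfies $Q_i\circ\mathcal T_i=\beta Q_i$. Its cross coefficient lies in $[-1,1]$, and $\beta\ge0.9$. Therefore $(\sum_iQ_i)^{1/2}$ is a norm within a factor of two of the Euclidean norm, and $\mathcal T$ contracts it by exactly $\sqrt\beta$. Let $n_t$ be this norm of $(q_t,z_t)$.

**One step.** Suppose that $W^{(t)}\in\mathcal B$. Since $J_*^Tp_t=J_*^Tq_t$,
$$z_{t+1}=\beta z_t-hJ_*^Tq_t+d_t,\qquad d_t=-h(J_t-J_*)^Tp_t+hJ_t^Te' .$$
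By (8),
$$|d_t|\le h\mu(4\varepsilon_0n_t+2\omega),\qquad|z_{t+1}|\le5n_t+\omega,\qquad|\Delta_{t+1}|\le|\Delta_t|+h|z_{t+1}|\le\frac{C(n_t+\omega)}\mu.\tag{9}$$
If also $W^{(t+1)}\in\mathcal B$, then
$$q_{t+1}=q_t+hJ_*z_{t+1}+h\Pi(\bar J-J_*)z_{t+1}.$$
Thus $(q_{t+1},z_{t+1})$ differs from $\mathcal T(q_t,z_t)$ by a vector of length at most
$$2|d_t|+h\mu\varepsilon_0|z_{t+1}|\le h\mu(13\varepsilon_0n_t+5\omega).$$
Using $\sqrt\beta\le1-h\mu/2$, we obtain
$$n_{t+1}\le(1-h\mu/4)\,n_t+10h\mu\,\omega.\tag{10}$$

**Induction.** We have $z_0=0$, so $n_0=|q_0|\le2\sqrt K|\Delta_0|+\omega$. By the hypotheses, $(n_0+\omega)/\mu$ is a small multiple of $\rho$.

Suppose that $W^{(t)}\in\mathcal B$ and $n_t\le n_0+40\omega$. Then (9) gives $W^{(t+1)}\in\mathcal B$, and (10) gives $n_{t+1}\le n_0+40\omega$. So (10) holds for all $t$, and
$$n_t\le(1-h\mu/4)^tn_0+40\omega .$$
Now apply (8) and $h\mu/4\ge\alpha/(30\sqrt K)$. ∎

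## Appendix D. Proof of Proposition 1

**Part (a).** Almost surely no $u_j\cdot x_n$ vanishes, so $F$ agrees with a linear map near $W^*$. If $N<s$, this map has a nontrivial kernel.

**Part (b).** The van Trees inequality [20] bounds the Bayes squared error for a scalar parameter from below by $1/(\mathbb EI_{\rm data}+I_{\rm prior})$, where $I$ denotes Fisher information. It applies to absolutely continuous likelihoods with centered score, and absolutely continuous priors that vanish at the endpoints.

The location family with density $b^{-1}\cos^2(\pi t/2b)$ on $[-b,b]$ has information $\pi^2/b^2$. Perturb each of the $s$ coordinates of the center of the ball independently by this density, with $b=\rho'/\sqrt s$. The resulting prior is supported in the ball.

The derivative of the regression function in one coordinate is bounded by $|x_i|/K$. So, given the other coordinates, the data have information at most $N\pi^2/(K\sigma)^2$ about it. Summing over coordinates bounds the Bayes risk from below by
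$$\frac{s}{N\pi^2/(K\sigma)^2+\pi^2s/\rho'^2},$$
which proves the claim. ∎

## Appendix E. Proofs of Theorem 3 and Corollary 1

Take $\theta$ and $\alpha$ from Lemma 1(b). It suffices to reach error $R_*=c_*/\sqrt K$, for a constant $c_*\le1/8$ depending only on $\kappa$. We use the case of [17, Theorem 1.2] with moment order $3/2$.

**Mean estimator.** *Let $Y_1,\dots,Y_n\in\mathbb R^m$ be i.i.d., with $\|\langle Y-\mathbb EY,v\rangle\|_{3/2}\le D$ for all unit $v$. Suppose that $n\ge C(m+\log(1/\delta'))$. A polynomial-time algorithm estimates $\mathbb EY$, with probability at least $1-\delta'$, to within*
$$CD\Big(\frac{m+\log(1/\delta')}n\Big)^{1/3}.$$

### E.1 Case (a)

Choose signs $o_j$ with $|\hat u_j-o_ju_j|\le\varepsilon_1$. They are unknown to the algorithm. Put $\bar w_j=o_jw_j^*$, $b^*=\sum_jw_j^*$ and $S=\bigcup_jS_j$. Then
$$2Ky=\sum_j|\bar w_j\cdot x|+b^*\cdot x+2K\xi .$$
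We first estimate $z^*=(\bar W,b^*)\in\mathcal W\times\mathbb R^S$. This space has dimension $s'\le2s$.

**Constraint set.** Define the convex set
$$\mathcal C=\big\{W\in\mathcal W:\ \|W\|\le\kappa,\ \text{and for each }j\text{ some }t_j\in[1,\kappa]\text{ has }|w_j-t_j\hat u_j|\le\varepsilon_1t_j\big\}.$$
It contains $\bar W$. For $W\in\mathcal C$, the directions $u_j'=w_j/|w_j|$ satisfy $|u_j'-\hat u_j|\le2\varepsilon_1$. If $\varepsilon_1$ is small, they are $1/(2\kappa)$-separated and $\|U'\|\le2\kappa$. Integrating (3) along a segment in $\mathcal C$ gives
$$\mathrm{Var}\Big(\sum_j|w_j\cdot x|-\sum_j|\bar w_j\cdot x|\Big)\le C_\kappa\|W-\bar W\|_F^2\qquad(W\in\mathcal C).\tag{11}$$

**Test vectors.** By convex programming, find $A\in\mathbb R^{d\times K}$ with
$$\|A\|\le\kappa,\qquad|a_j\cdot\hat u_k-\mathbf 1\{j=k\}|\le\kappa\varepsilon_1\quad\text{for all }j,k .$$
The dual basis of $(o_ju_j)_j$ is feasible. Define $\Phi(W)\in\mathcal W$ and $\psi(x)\in\mathcal W$ by their columns:
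$$\Phi_j(W)=P_j\sum_kw_k\,(a_j\cdot u_k')^3,\qquad\psi_j(x)=-\frac14\sqrt{\frac\pi2}\;P_j\nabla_aH_a(x)\big|_{a=a_j},$$
where $H_a(x)=(a\cdot x)^4-6|a|^2(a\cdot x)^2+3|a|^4$.

The polynomial $H_a$ lies in the fourth chaos, and $\mathbb E[|w\cdot x|H_a(x)]=-\sqrt{2/\pi}\,(a\cdot w)^4/|w|^3$. Differentiating in $a$ gives
$$\mathbb E\Big[\sum_k|w_k\cdot x|\,\psi(x)\Big]=\Phi(W).$$
For $V\in\mathcal W$, the polynomial $\langle V,\psi\rangle$ corresponds to an absolute multiple of $\mathrm{Sym}\sum_jv_j\otimes a_j^{\otimes3}$. That tensor has norm at most $\kappa^3\|V\|_F$. By hypercontractivity,
$$\|\langle V,\psi\rangle\|_6\le C_\kappa\|V\|_F.\tag{12}$$

**The map $\Phi$ is nearly linear on $\mathcal C$.** Let $B$ act on column $j$ by
$$B_jv=v+3\big(a_j\cdot(I-\hat u_j\hat u_j^T)v\big)\hat u_j .$$
Since $(B-I)^2=0$, we have $\|B^{-1}\|\le1+3\kappa$. We claim that
$$\|D\Phi(W)-B\|\le C_\kappa\varepsilon_1\qquad(W\in\mathcal C).\tag{13}$$
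Put $\Gamma=A^TU'$ and $v_k^\perp=(I-u_k'u_k'^T)v_k$. The entries of $\Gamma-I$ are at most $3\kappa\varepsilon_1$ in absolute value, and $\|\Gamma\|\le2\kappa^2$. Column $j$ of $D\Phi(W)V$ is
$$P_j\sum_k\big[\Gamma_{jk}^3v_k+3\Gamma_{jk}^2(a_j\cdot v_k^\perp)u_k'\big].$$
We bound its three parts.

- The term $k=j$ is within $C_\kappa\varepsilon_1|v_j|$ of $B_jv_j$.
- The off-diagonal part of $(\Gamma_{jk}^3)$ has absolute row and column sums at most $12\kappa^5\varepsilon_1$. So the terms $\Gamma_{jk}^3v_k$ with $k\ne j$ contribute at most $C_\kappa\varepsilon_1\|V\|_F$ in Frobenius norm.
- The remaining terms contribute at most $3\|U'\|(3\kappa\varepsilon_1)^2\|A^TV^\perp\|_F\le C_\kappa\varepsilon_1^2\|V\|_F$.

This proves (13).

**The iteration.** Start with $z=0$ and $R=2\kappa\sqrt K$, so that $|z-z^*|\le R$. Split the data into $n=\lfloor N/2\rfloor$ pairs $((x,y),(x',y'))$. While $R>R_*$, perform the following stage, always with the same pairs.

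1. Round $z$ to the lattice $(R/\sqrt{s'})\mathbb Z^{s'}$. Project the result onto $\mathcal C\times\mathbb R^S$, and call it $(\tilde W,\tilde b)$.
2. Put $\mathrm{res}(x,y)=2Ky-\tilde b\cdot x-\sum_j|\tilde w_j\cdot x|$. Apply the mean estimator to
$$Y=\big(\mathrm{res}(x,y)-\mathrm{res}(x',y')\big)\,(\psi(x),x_S),$$
and call the output $(\hat Y_1,\hat Y_2)$.
3. Set $z=(\tilde W+B^{-1}\hat Y_1,\ \tilde b+\hat Y_2)$, and halve $R$.

There are at most $C_\kappa\log K$ stages. We show that $|z-z^*|\le R$ is preserved.

If it holds at the start of a stage, the lattice point is within $2R$ of $z^*$, and so is its projection. The lattice cubes centered at all such points lie in a ball of radius $3R$. Comparing volumes, there are at most $13^{s'}$ such points. Their projections do not depend on the sample.

Fix one of these points. By orthogonality of the chaoses,
$$\mathbb EY=\big(\Phi(\bar W)-\Phi(\tilde W),\ b^*-\tilde b\big).$$
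By (11) and $K\sigma\le K^{-1/2}\le R/c_*$, the difference of residuals has $L^2$ norm at most $C_\kappa R$. Hölder's inequality with $\frac12+\frac16=\frac23$, together with (12), shows that the mean estimator applies with $D=C_\kappa R$.

Take a union bound over all stages and all such lattice points. This requires only $\log(1/\delta')\le C_\kappa(s+\ell)$. So, for $N\ge C_\kappa\bar s$, with probability at least $1-\delta/2$ all these estimates have error at most $R/(4+12\kappa)$.

If the exact mean were used in step 3, (13) would bound the new error by $C_\kappa\varepsilon_1R$. We choose $\varepsilon_1$ so that this is at most $R/4$. The estimation error adds at most $R/4$. Hence the new error is at most $R/2$, as required.

**Signs.** The final iterate $(\hat W,\hat b)$ is within $R_*$ of $z^*$. In particular, $\sigma_K(\hat W)\ge1/2$. Since $b^*=\bar Wo$,
$$|\hat W^+\hat b-o|\le2\big(|\hat b-b^*|+\sqrt K\,\|\hat W-\bar W\|\big)\le4c_*<1 .$$
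So $o=\mathrm{sign}(\hat W^+\hat b)$. The output $W^{(0)}=\hat W\,\mathrm{diag}(o)$ is within $R_*$ of $W^*$.

### E.2 Cases (b) and (c)

We use half of the data to construct the $\hat u_j$, and the other half for case (a).

**The second moment.** Let $Q=\sum_j|w_j^*|u_ju_j^T$. For a pair of samples, put $Z=\sqrt{2\pi}K(y-y')$. Then $\mathbb E[Z(xx^T-I)]=Q$. The function $\sum_j\phi(w_j^*\cdot x)$ is $\kappa\sqrt K$-Lipschitz, so $\|Z\|_4^2\le C_\kappa K$.

For $\epsilon\in(0,1)$, let $Z_c$ be $Z$ clipped to $[-K/\epsilon,K/\epsilon]$. Let $\hat Q$ be the average of $Z_c(xx^T-I)$ over $n$ pairs. Since $|Z-Z_c|\le\epsilon Z^2/K$, Cauchy–Schwarz gives $\|\mathbb E\hat Q-Q\|\le C_\kappa\epsilon$. For a unit vector $v$ and $m\ge2$,
$$\mathbb E\big|Z_c((v\cdot x)^2-1)\big|^m\le(K/\epsilon)^{m-2}\,\|Z\|_4^2\,C^mm! .$$
By Bernstein's inequality, $v^T\hat Qv$ deviates from its mean by at most $C_\kappa(\sqrt{Kt/n}+Kt/(\epsilon n))$, except with probability $2e^{-t}$.

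A net argument now gives the following. If $P$ is a fixed coordinate projection of rank $r$ and $n\ge C\epsilon^{-2}K(r+\ell)$, then
$$\|P(\hat Q-Q)P\|\le C_\kappa\epsilon\tag{14}$$
with probability at least $1-\delta/(2K)$.

**Case (b).** Let $\hat u_j$ be the top eigenvector of the $S_j\times S_j$ block of $\hat Q$. We have
$$\big\|P_jQP_j-|w_j^*|u_ju_j^T\big\|\le\gamma^2 .$$
By (14) and Davis–Kahan, $\min_\pm|\hat u_j\pm u_j|\le C_\kappa(\gamma^2+\epsilon)$. This is at most $\varepsilon_1$ if $\gamma_0$ and $\epsilon$ are small in terms of $\kappa$.

**Case (c).** Let $\Pi$ project onto the column span of $W^*$, and let $\hat\Pi$ project onto the top $K$ eigenvectors of $\hat Q$. The nonzero eigenvalues of $Q$ are at least $1/\kappa$. So (14) with $P=I$ gives $\|\hat\Pi-\Pi\|\le C_\kappa\epsilon$. Let $\hat u_j$ be the top eigenvector of the $S_j\times S_j$ block of $\hat\Pi$.

The matrices $P_j\Pi P_j$ and $\Pi P_j\Pi$ have the same nonzero spectrum, and both fix $u_j$. Let $v=W^*a$ be a unit vector orthogonal to $u_j$. Then $v=(I-u_ju_j^T)W^*_{-j}a_{-j}$, so $|a_{-j}|\ge1/\kappa$. It follows that
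$$|(I-P_j)v|=|(I-P_j)W^*_{-j}a_{-j}|\ge\zeta_0/\kappa .$$
Thus the second eigenvalue is at most $1-\zeta_0^2/\kappa^2$. Davis–Kahan gives $\min_\pm|\hat u_j\pm u_j|\le C_\kappa\epsilon/\zeta_0^2$. Choose $\epsilon=\zeta_0^2/C_\kappa$. This completes the proof of Theorem 3. ∎

### E.3 Proof of Corollary 1

The rows $\omega_i$ of $W^*$ are independent, with $\mathbb E\omega_i\omega_i^T=(4/d)I$. The same holds for $W^*_{-j}$, which is independent of $S_j$. We take $\delta=1/d$.

**Case (i).** By Chernoff's bound, with probability $1-\mathcal O(d^{-2})$, every $r_j$ lies in $[pd/2,3pd/2]$ and every row has at most $C(pK+\log d)$ nonzero entries. The latter gives $|\omega_i|^2\le c_1/\log d$. Here $c_1$ can be made as small as we wish through the constants in (i).

Replace any row that has too many entries by zero. By symmetry, the second moment of a row becomes $(4-o(1))I/d$. For a fixed set $T$ of rows, the matrix Bernstein inequality then gives
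$$\Big\|\sum_{i\in T}\omega_i\omega_i^T-\frac{4|T|}dI\Big\|\le\frac{\gamma_0^2}2$$
with probability $1-\mathcal O(d^{-2})$, where $\gamma_0$ is the constant for $\kappa=3$. Apply this to $W^*$ with $T=[d]$. Apply it also to each $W^*_{-j}$, conditionally on $S_j$, with $T=S_j$ and $T=[d]\setminus S_j$. With probability $1-\mathcal O(1/d)$, the singular values of $W^*$ lie in $[1,3]$, and
$$\gamma^2\le6p+\gamma_0^2/2,\qquad\zeta^2\ge1/2 .$$
If $p\le\gamma_0^2/12$, use Theorem 3(b), noting that $Kr_{\max}\le3s$. Otherwise use Theorem 3(c), noting that $Kd\le2s/p\le Cs$. In both cases, $K\ell\le Cs$.

**Case (ii).** After scaling by $\sqrt d/2$, the rows are isotropic and sub-Gaussian, with a constant depending only on $p$. With probability $1-\mathcal O(1/d)$, every $S_j$ has at least $pd/2$ elements, and its complement has at least $(1-p)d/2$. The two-sided bound on singular values [18, Theorem 4.6.1] then gives $\kappa=3$ and $\zeta^2\ge1-p$, provided $c(p)$ is small. Use Theorem 3(c), noting that $K(d+\ell)=\mathcal O(s)$.

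In both cases, Theorem 2(b) applies to the resulting starting point with $\mathcal E=0$. It reaches accuracy $\varepsilon$ in $\mathcal O(\sqrt K\log(2/\varepsilon))$ iterations. ∎
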